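# APPROXIMABILITY OF PARTS GROUPING AND TOOL SWITCHING FOR A FIXED MAGAZINE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract** A machine whose magazine holds $k$ tools has to process a given set of parts. The parts grouping problem minimizes the number of tool modules, and the tool switching problem minimizes the number of tool insertions. In this paper the magazine size $k$ is treated as a constant, and the best approximation ratio of both problems is determined up to a factor $O(\log k)$, assuming $\mathrm P\ne\mathrm{NP}$. The main result is that, for an absolute constant $c>0$ and every sufficiently large fixed $k$, both problems are NP-hard to approximate within $ck/\ln k$. On the other hand, greedy methods, which run in polynomial time for fixed $k$, attain the ratio $k\ln 2+O(\log k)$. Hence the repeated selection of an optimal tool module, proposed by Hirabayashi, Suzuki and Tsuchiya, has the best possible guarantee up to a logarithmic factor.

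## 1. Introduction

A numerically controlled machine can process a part only when all the tools for that part are in its magazine. Changing tools interrupts production, so two quantities are commonly minimized: the number of times the machine is stopped, and the number of tools inserted. The first leads to the *optimal parts grouping problem* (OPGP), also called job grouping. The second leads to the *tool switching problem* [14]. The OPGP has since reappeared as sharing-aware packing of virtual machines [13] and as pagination [7].

Hirabayashi, Suzuki and Tsuchiya [8] gave an exact algorithm for designing one optimal tool module, as a first step towards the OPGP. They suggested two ways of using it. One is to select optimal modules repeatedly until no part remains. The other is to generate columns of a set covering problem, an approach later developed in [2]. They also observed that the magazine size $k$ is a constant of the machine. For constant $k$ the repeated selection takes polynomial time, and the standard analysis of greedy covering bounds its ratio by $O(k)$. It is natural to ask whether a method that exploits the structure of the problem can do much better, for example $O(\log k)$ or $O(1)$.

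For fixed $k$, the OPGP is NP-hard already when $k=3$ [2], and the tool switching problem when $k=2$ [1]. Goldschmidt et al. [6] improved on general set covering algorithms in special cases of the OPGP. Crama and van de Klundert [3] showed that the usual heuristics have poor worst cases, and obtained negative results from relations with the clique and set covering problems. However, the natural encoding of set covering uses a magazine that holds all tools but one, so $k$ grows with the instance. Trevisan [15] proved that set covering with sets of size at most $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$. This does not transfer directly either, because the admissible sets of the OPGP cannot be prescribed: any $k$ tools form a module. We know of no earlier inapproximability bound for fixed $k$ that tends to infinity with $k$.

In this paper we prove that, for every sufficiently large fixed $k$, it is NP-hard to distinguish the following two cases for a given integer $t$.

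(1) All parts can be processed with at most $t$ tool insertions in total.

(2) More than $(ck/\ln k)\,t$ tool modules are needed.

Thus one reduction gives the same lower bound for both problems. Section 2 defines the problems, and Section 3 gives the upper bounds. The reduction is constructed in Section 4 and analyzed in Section 5.

## 2. Description of the Problems

Let $M$ be a set of $m$ tools and $N$ a set of parts. Each part $j$ needs a nonempty set $I(j)\subset M$ with $|I(j)|\le k$. A *module* is a set $S\subset M$ with $|S|\le k$. It *processes* $j$ if $I(j)\subset S$. Parts with the same tool set are identified, and tools needed by no part may be deleted.

The OPGP asks for the least number $\tau$ of modules that together process all parts. Its set covering formulation is

$$
(Q)\qquad \text{minimize } \sum_S y_S\quad\text{subject to}\quad \sum_{S\supset I(j)}y_S\ge 1\ \ (j\in N),\qquad y_S\in\{0,1\}.
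$$

We write $\tau^*$ for the value of the LP relaxation of $(Q)$.

A *schedule* is a sequence of modules $S_1,\dots,S_T$. Its cost is $\sum_i|S_i\setminus S_{i-1}|$, where $S_0=\emptyset$. The tool switching problem asks for the least cost $\sigma$ of a schedule in which every part is processed by some module.

Deleting a module never increases the cost of a schedule. Hence some optimal schedule has no module contained in its predecessor. Each of its modules then costs at least one insertion, so

$$\tau^*\le\tau\le\sigma. \tag{2.1}$$

Throughout the paper $k$ is fixed, and the degree of a polynomial running time may depend on $k$.

## 3. Greedy Method

We use the following result of Lovász [9]. If every set in a set covering problem has at most $B$ elements, then the greedy method selects at most $1+\ln B$ times as many sets as the value of the LP relaxation. A module processes at most $2^k$ distinct parts, which gives the following standard bound.

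**Theorem 1.** Repeatedly selecting a module that processes the most remaining parts solves the OPGP with at most $(1+k\ln2)\tau^*$ modules.

Relative to $\tau^*$, a linear dependence on $k$ is necessary, as a familiar set covering example shows. Take $m=k+1$ tools and $s=\lfloor (m+1)/2\rfloor$. Let the parts be the complements of all $s$-subsets of $M$. A maximal module omits one tool, and the omitted tools must meet every $s$-subset. Hence $\tau=m-s+1$, while $\tau^*\le m/s$, so $\tau/\tau^*\ge(k+3)/4$. This example limits only the LP bound, and says nothing about other algorithms.

For tool switching, we apply the greedy method to short schedules.

**Theorem 2.** For fixed $k$, a schedule that processes all parts at cost at most $(k\ln2+O(\log k))\,\sigma$ can be found in polynomial time.

Proof: If $m\le k^3$, the instance has bounded size and is solved by enumeration. Otherwise $\sigma\ge m>k^3$.

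Call a schedule *short* if it has at most $k^2$ modules and cost at most $k^2+k$. There are polynomially many short schedules, and each processes at most $k^22^k$ parts. Cover $N$ greedily by short schedules and concatenate them.

By adding intermediate modules, we may assume that an optimal schedule consists of $\sigma$ modules, each requiring one insertion. Cutting it into runs of $k^2$ modules gives a cover by

$$\lceil\sigma/k^2\rceil\le(1+1/k)\sigma/k^2$$

short schedules. The greedy solution therefore costs at most $(1+1/k)^2(1+k\ln2+2\ln k)\,\sigma$. □

## 4. Construction of Hard Instances

The reduction uses two published results.

**Fact A** (Feige, Halldórsson, Kortsarz and Srinivasan [5]). There is $\eta>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\eta$ of the edges monochromatic.

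We call graphs of the second kind *far from 3-colorable*.

**Fact B** (Raz [11]). If a two-player one-round game has value at most $1-\epsilon$, then its $r$-fold parallel repetition has value at most $\omega^r$. Here $\omega<1$ depends only on $\epsilon>0$ and on the sizes of the answer sets.

Let $G$ be a 5-regular graph with vertex set $V$. Let $\Gamma(v)$ consist of $v$ and its five neighbors. In the *coloring game*, the first player receives a uniform $v\in V$ and the second a uniform $v'\in\Gamma(v)$. They answer $a,a'\in\mathbb Z_3$, and they win if

$$a=a'\iff v=v'.$$

Suppose that $G$ is far from 3-colorable. Let the two strategies $\varphi,\varphi':V\to\mathbb Z_3$ differ on a fraction $\delta$ of $V$. The players lose with probability at least

$$\tfrac16\delta+\tfrac56\max(\eta-\delta,0)\ge\eta/6 .$$

By Fact B, there is an absolute constant $\omega$ with $5/6\le\omega<1$ such that the $r$-fold coloring game on every such $G$ has value at most $\omega^r$.

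For the given magazine size $k$, put

$$
r=\left\lceil\frac{\ln(12k^2)}{\ln(1/\omega)}\right\rceil,\qquad q=\left\lfloor\frac{k}{19r}\right\rfloor,\qquad h=rq,\qquad p=2^{11}r .
$$

We assume that $k$ is large enough that $r\ge2$, $q>r^2$, $p\le h$ and $k\le2^h$. Since $h\le k$,

$$3h^2\omega^r\le 1/4. \tag{4.1}$$

Let $Y=\{1,\dots,h\}$. The elements of $\mathbb Z_3^r$ are called *labels*. We encode labels by subsets of $Y$, using a standard random coding argument.

**Lemma 1.** There are $p$-element sets $P(a)\subset Y$, one for each label $a$, with the following property. For every $Z\subset Y$ with $|Z|\le2^{-12}h$, fewer than $h$ labels satisfy $|P(a)\cap Z|\ge3r$.

Proof: Choose the sets uniformly and independently. For fixed $a$ and $Z$,

$$
\Pr[\,|P(a)\cap Z|\ge3r\,]\le\binom p{3r}\left(2^{-12}\right)^{3r}\le\left(\frac{ep}{3r}\,2^{-12}\right)^{3r}\le8^{-r}.
$$

The probability that some $Z$ has $h$ such labels is therefore at most $2^h3^{rh}8^{-rh}<1$. □

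These sets depend only on $k$, so they can be found by enumeration in constant time.

We now outline the construction. An intended module consists of an address and of all but one of $h$ bundles of tools. The address specifies a question in the repeated coloring game. The $p$ modules with the same address specify an answer $a$ by omitting, in turn, the bundles in $P(a)$.

The difficulty is that an arbitrary module need not have this form. It may mix several addresses, or give up address tools in order to hold every bundle. To control such modules, we arrange that each part needs almost a whole address. A damaged address is then useful for very few parts.

Passing from a small cover to short lists of answers in a repeated game follows Lund and Yannakakis [10] and Feige [4]. Adding colors over the coordinates, as in Lemma 2, is Sabidussi's coloring of a Cartesian product [12].

**Construction.**

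**(step 1) Sites.** The *cells* are the pairs $(b,\alpha)$ with $b\in\{1,\dots,r\}$ and $\alpha\in\mathbb Z_q$. We call $b$ the *row* of the cell. The *lines* are the sets

$$\{(b,\alpha+\beta b)\mid b=1,\dots,r\},\qquad \alpha\in\mathbb Z_q,\ \ \beta\in\{1,\dots,r\}.$$

There are $h$ cells and $h$ lines, and each cell lies on $r$ lines. Since $q>r^2$, two distinct cells lie on at most one common line.

Cells and lines together are called *sites*. The *active sites* of a line $\ell$ are its $r$ cells and $\ell$ itself. Thus:

(S1) Each site is active for at most $r$ lines.

(S2) Two distinct sites are both active for at most one line.

**(step 2) Tools.** There are four kinds of tools. Those of the first two kinds form *blocks* of six tools each.

- At each line $\ell$ there are 12 tools. They form two disjoint blocks, numbered 0 and 1.
- At each cell $c$ there is a tool $(c,v,v')$ for every $v\in V$ and $v'\in\Gamma(v)$. For each vertex $v$, the block with vertex $v$ and *side* 0 is $\{(c,v,u)\mid u\in\Gamma(v)\}$. The block with vertex $v$ and side 1 is $\{(c,u,v)\mid u\in\Gamma(v)\}$.
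- For each $y\in Y$ there is a *bundle* of 7 tools.
- There are $k-(19h-7)$ *common tools*, which every part will need.

At a cell, distinct blocks of the same side are disjoint, and blocks of opposite sides share at most one tool. Every tool lies in at most two blocks.

**(step 3) States.** A *state* $x=(f,v)$ assigns a bit $f_\ell$ to each line and a vertex $v_c$ to each cell. Let $X$ be the set of states, and put

$$\varepsilon_c(f)=\sum_{\ell\ni c}f_\ell \pmod 2 .$$

The *address* $T(x)$ is the union of one block at each site. At a line $\ell$ it has the block numbered $f_\ell$. At a cell $c$ it has the block with vertex $v_c$ and side $\varepsilon_c(f)$. Hence $|T(x)|=12h$.

**(step 4) Moves.** A *move of type* $\ell$ is an unordered pair $\mu=\{x,x'\}$ of states $x=(f,v)$ and $x'=(f',v')$ such that

- $f$ and $f'$ differ exactly at $\ell$,
- $v'_c\in\Gamma(v_c)$ for $c\in\ell$, and $v'_c=v_c$ for $c\notin\ell$.

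Each state belongs to exactly $h6^r$ moves, so the number of moves is

$$K=h6^r|X|/2 .$$

Put $T(\mu)=T(x)\cap T(x')$. This set has one whole block at each inactive site, one tool at each cell of $\ell$, and no tool at the site $\ell$. It determines $\mu$.

A pair of labels $(a,a')$ *fits* $\mu$ if, for every row $b$,

$$a_b=a'_b\iff v_c=v'_c,$$

where $c$ is the cell of $\ell$ in row $b$. This condition is symmetric in $a$ and $a'$.

**(step 5) Parts.** There is a part $(\mu,W)$ for every move $\mu$ and every $W\subset Y$ such that

$$W\cap\bigl(P(a)\cup P(a')\bigr)\ne\emptyset\qquad\text{for every pair }(a,a')\text{ that fits }\mu. \tag{4.2}$$

This part needs the tools of $T(\mu)$, the bundles of all $y\in Y\setminus W$, and the common tools.

Every move has a fitting pair, so $W\neq\emptyset$ and each part needs at most $k$ tools. There are $(2|V|)^h$ states and at most $2^hK$ parts. For fixed $k$, the construction takes polynomial time.

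## 5. Analysis of the Construction

We first treat 3-colorable graphs.

**Lemma 2.** If $G$ is 3-colorable, then $\sigma\le8p|X|$.

Proof: Let $\varphi:V\to\mathbb Z_3$ be a proper coloring. For a state $x=(f,v)$, define a label $a(x)$ by

$$a(x)_b=\sum_{c\text{ in row }b}\varphi(v_c).$$

Let $\{x,x'\}$ be a move of type $\ell$, and let $c$ be the cell of $\ell$ in row $b$. Then

$$a(x)_b-a(x')_b=\varphi(v_c)-\varphi(v'_c),$$

which is zero exactly when $v_c=v'_c$. So $(a(x),a(x'))$ fits the move.

For $x\in X$ and $y\in P(a(x))$, let $S(x,y)$ consist of $T(x)$, all bundles except that of $y$, and the common tools. It has exactly $k$ tools. For any part $(\{x,x'\},W)$, condition (4.2) gives some $y\in W$ that lies in $P(a(x))$ or in $P(a(x'))$. Accordingly, $S(x,y)$ or $S(x',y)$ processes the part.

The set $X$ is a product of finite sets. Hence it can be listed, by a reflected Gray code, so that consecutive states differ in one coordinate. Changing one coordinate changes at most $r+1$ blocks. Go through this list, and use the $p$ modules of each state in turn. Since $k\le|X|$, the cost is at most

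$$k+|X|\bigl(7p+6(r+1)\bigr)\le8p|X|. \qquad\square$$

Next we consider an arbitrary module $S$ that contains the common tools. Let $O(S)$ be the set of those $y\in Y$ whose bundle is not entirely contained in $S$, and let

$$X(S)=\{x\in X\mid T(x)\subset S\}.$$

We say that $S$ *carries* a move $\mu$ if $T(\mu)\subset S$. Then

$$S\text{ processes }(\mu,W)\iff S\text{ carries }\mu\ \text{ and }\ O(S)\subset W. \tag{5.1}$$

A move carried by $S$ is *stray for* $S$ if neither of its states lies in $X(S)$. The next lemma bounds what an unintended module can achieve.

**Lemma 3.** Let $S$ be a module that contains the common tools.

(a) If $O(S)=\emptyset$, then $S$ carries at most $6^r$ moves.

(b) If $O(S)\ne\emptyset$ and $d=7(|O(S)|-1)$, then $|X(S)|\le2^d$, and at most $3r6^r2^d$ moves are stray for $S$.

Proof: Put $d=7(|O(S)|-1)$ in both cases. Let $w_s$ be the number of tools of $S$ at the site $s$. Besides the common tools, $S$ has at most $19h-7$ tools, and $7(h-|O(S)|)$ of them lie in complete bundles. As there are $2h$ sites,

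$$\sum_s(w_s-6)\le d. \tag{5.2}$$

We count the carried moves of a fixed type $\ell$. At each line $s\ne\ell$ there are at most $w_s/6$ choices of a block. These choices fix the side of every cell $s\notin\ell$, so there are at most $w_s/6$ choices of a block at such a cell. At each cell $s\in\ell$ there are at most $w_s=6(w_s/6)$ choices of a tool.

We have $w/6\le e^{(w-6)/6}$ for all $w\ge0$. For the remaining site $\ell$ we use $1\le e\cdot e^{(w_\ell-6)/6}$. Multiplying these bounds and applying (5.2), we obtain

$$S\text{ carries at most }6^re^{1+d/6}\text{ moves of each type.} \tag{5.3}$$

(a) Here $d=-7$. Each term of (5.2) is at least $-6$, so at least two sites have $w_s<6$. Both must be active for the type of every carried move. By (S2), at most one type occurs, and (5.3) gives the assertion.

(b) Here $d\ge0$. Suppose first that $S$ contains no block at some site. Then $X(S)=\emptyset$, and this site is active for the type of every carried move. By (S1) and (5.3), $S$ carries at most $r6^re^{1+d/6}\le3r6^r2^d$ moves.

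Now suppose that $S$ contains a block at every site, so that all $w_s\ge6$. Call a site *large* if $w_s>6$. By (5.2), at most $d$ sites are large. At a site that is not large, the tools of $S$ form exactly one block. At a large site, $S$ contains at most $\lfloor w_s/3\rfloor\le2^{w_s-6}$ blocks, because each tool lies in at most two blocks.

Call a choice of one block of $S$ at each site a *selection*. By (5.2), there are at most $2^d$ selections. Distinct states of $X(S)$ give distinct selections, so $|X(S)|\le2^d$.

By (S1), at most $dr$ lines have a large active site. By (5.3), the number of carried moves of these types is at most

$$dr6^re^{1+d/6}\le2r6^r2^d. \tag{5.4}$$

Let $\mu$ be any other stray move, and let $\ell$ be its type. Take the selection $z$ that agrees with $T(\mu)$ at the inactive sites and uses the unique block of $S$ at each active site. The blocks of $z$ at the lines define a bit vector $f$. Call a cell $c$ *wrong for* $z$ if the side of its block differs from $\varepsilon_c(f)$. No cell outside $\ell$ is wrong.

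Suppose that no cell of $\ell$ is wrong either. One of the two states of $\mu$ has bit vector $f$; call it $x$. At each cell $c\in\ell$, the blocks of $x$ and of $z$ have the same side. Both contain the tool of $T(\mu)$ at $c$, so they are equal. Thus $T(x)\subset S$, which is impossible because $\mu$ is stray.

Hence $z$ has a wrong cell, and all its wrong cells lie on $\ell$. Given $z$, there are therefore at most $r$ choices of $\ell$, and then at most $6^r$ choices of $\mu$. This accounts for at most $r6^r2^d$ moves. Adding (5.4) proves (b). □

We now turn to graphs that are far from 3-colorable.

**Lemma 4.** Let $G$ be far from 3-colorable, and give each state $x$ a list $\Lambda(x)$ of at most $h$ labels. Then at most $K/4$ moves $\{x,x'\}$ have a fitting pair with both labels in $\Lambda(x)\cup\Lambda(x')$.

Proof: Extend each list arbitrarily to exactly $h$ entries. Fix a type $\ell$, the bits of the other lines, and the vertices of the cells outside $\ell$. Choose uniformly a move $\{x,x'\}$ with these data, where $x$ is the state with $f_\ell=0$.

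Let $u,u'\in V^r$ be the vertices of $x$ and $x'$ on $\ell$. The pair $(u,u')$ is distributed as the questions of the $r$-fold coloring game. Moreover, $x$ is a function of $u$ alone, and $x'$ of $u'$ alone.

For fixed $i,i'$, the $i$-th entry of $\Lambda(x)$ and the $i'$-th entry of $\Lambda(x')$ therefore define strategies for the two players. They fit the move exactly when the players win, which has probability at most $\omega^r$.

Given $u$, the events $u'_b=u_b$ are independent, each with probability $1/6$. Two specified entries of $\Lambda(x)$ thus fit the move with probability at most $(5/6)^r\le\omega^r$. The same holds for $\Lambda(x')$, because the distribution of $(u,u')$ is symmetric.

The total probability is at most $3h^2\omega^r$, which is at most $1/4$ by (4.1). Summing over the fixed data proves the lemma. □

**Lemma 5.** If $G$ is far from 3-colorable, then $\tau>2^{-10}h|X|$.

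Proof: Let $\mathcal F$ be a family of at most $2^{-10}h|X|$ modules. We shall find a part that none of them processes. We may assume that every member of $\mathcal F$ contains the common tools.

Choose $R\subset Y$ by including each element independently with probability $2^{-7}$. Call $S\in\mathcal F$ *live* if $\emptyset\ne O(S)\subset R$. In the notation of Lemma 3(b), a module with $O(S)\neq\emptyset$ is live with probability $2^{-7}2^{-d}$. By that lemma and Markov's inequality, each of the inequalities

$$\sum_{S\text{ live}}|X(S)|\le2^{-5}|\mathcal F|, \tag{5.5}$$

$$\sum_{S\text{ live}}\#\{\text{moves stray for }S\}\le3\cdot2^{-5}r6^r|\mathcal F| \tag{5.6}$$

fails with probability at most $1/4$.

For each label $a$, the variable $|P(a)\cap R|$ is binomial with mean $16r$. By the Chernoff bound, the statement

$$|P(a)\cap R|\ge8r\qquad\text{for every label }a \tag{5.7}$$

fails with probability at most $3^re^{-2r}<1/2$. Hence we can fix $R$ so that (5.5)–(5.7) all hold.

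For each live $S$, choose one element $y(S)\in O(S)$. For a state $x$ and a move $\mu$, put

$$Z(x)=\{y(S)\mid S\text{ live},\ x\in X(S)\},$$

$$Z(\mu)=\{y(S)\mid S\text{ live},\ \mu\text{ stray for }S\}.$$

Call $x$ *heavy* if $|Z(x)|>2^{-12}h$. If $x$ is heavy, let $\Lambda(x)=\emptyset$. Otherwise let

$$\Lambda(x)=\{a\mid |P(a)\cap Z(x)|\ge3r\}.$$

By Lemma 1, every list has fewer than $h$ labels. We now discard four classes of moves.

(1) Moves carried by some $S\in\mathcal F$ with $O(S)=\emptyset$. By Lemma 3(a), there are at most $6^r|\mathcal F|\le2^{-9}K$ of them.

(2) Moves that contain a heavy state. By (5.5), $\sum_x|Z(x)|\le2^{-15}h|X|$, so at most $|X|/8$ states are heavy. They belong to at most $K/4$ moves.

(3) Moves with $|Z(\mu)|>2r$. By (5.6), $\sum_\mu|Z(\mu)|\le3\cdot2^{-14}rK$, so there are at most $3\cdot2^{-15}K$ of them.

(4) Moves $\{x,x'\}$ that have a fitting pair in $\Lambda(x)\cup\Lambda(x')$. By Lemma 4, there are at most $K/4$ of them.

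Fewer than $K$ moves are discarded. Take a remaining move $\mu=\{x,x'\}$, and put

$$W=R\setminus\bigl(Z(x)\cup Z(x')\cup Z(\mu)\bigr).$$

We first show that $(\mu,W)$ is a part. Suppose that a label $a$ satisfies $P(a)\cap W=\emptyset$. By (5.7) and $|Z(\mu)|\le2r$, at least $6r$ elements of $P(a)$ lie in $Z(x)\cup Z(x')$. At least $3r$ of them lie in one of these two sets. Since neither state is heavy, $a\in\Lambda(x)\cup\Lambda(x')$. A fitting pair violating (4.2) would therefore put $\mu$ in class (4). So (4.2) holds.

Finally, suppose that some $S\in\mathcal F$ processes $(\mu,W)$. By (5.1), $S$ carries $\mu$ and $O(S)\subset W\subset R$. Since $\mu$ is not in class (1), $O(S)\ne\emptyset$. Hence $S$ is live and $y(S)\in W$.

On the other hand, either $x\in X(S)$, or $x'\in X(S)$, or $\mu$ is stray for $S$. In each case $y(S)\in Z(x)\cup Z(x')\cup Z(\mu)$, which contradicts the definition of $W$. □

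We can now prove the main result.

**Theorem 3.** There are constants $c>0$ and $k_0$ such that the following holds for every fixed $k\ge k_0$. Given an instance with magazine size $k$ and an integer $t$, it is NP-hard to distinguish between

$$\tau\le\sigma\le t\qquad\text{and}\qquad\sigma\ge\tau>\frac{ck}{\ln k}\,t .$$

Hence, unless $\mathrm P=\mathrm{NP}$, neither the OPGP nor the tool switching problem with magazine size $k$ can be approximated within $ck/\ln k$ in polynomial time.

Proof: Apply the construction to a graph $G$ from Fact A, and put $t=8p|X|=2^{14}r|X|$. If $G$ is 3-colorable, then $\sigma\le t$ by Lemma 2. If $G$ is far from 3-colorable, then Lemma 5 gives

$$\tau>2^{-10}rq|X|=2^{-24}q\,t .$$

Since $r=\Theta(\log k)$, we have $q=\Theta(k/\log k)$. The remaining inequalities follow from (2.1). □

For the OPGP, the hardness persists when the algorithm is allowed some extra slots in the magazine.

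**Corollary 1.** Fix integers $k$ and $g\ge0$ with $k'=\lfloor k/(g+1)\rfloor\ge k_0$, and let $\tau$ be the optimum for magazine size $k$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds at most $(ck'/\ln k')\,\tau$ sets of at most $k+g$ tools that process all parts.

Proof: Take an instance of Theorem 3 with magazine size $k'$. Replace each tool by $g+1$ copies, and add $k-(g+1)k'$ tools needed by every part. Each original module gives a module of size at most $k$.

Conversely, a set of at most $k+g$ tools that processes some part contains the added tools. It therefore contains all copies of at most $k'$ original tools. So the optima for the sizes $k$ and $k+g$ both equal the original optimum. □

## 6. Concluding Remarks

Assuming $\mathrm P\ne\mathrm{NP}$, we have shown that for large fixed $k$ the best polynomial-time ratio lies between $ck/\ln k$ and $k\ln2+O(\log k)$, both for parts grouping and for tool switching. In particular, no polynomial-time method for the OPGP improves the guarantee of repeated module selection [8] by more than a factor $O(\log k)$. Likewise, every polynomial-time computable lower bound on $\tau$ has a worst-case gap of $\Omega(k/\log k)$, while the gap of the set covering relaxation is $\Theta(k)$.

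Theorem 3 bounds the number of insertions from above in one case, and the number of stops from below in the other. Hence the same inapproximability holds when the cost is any nonzero, nonnegative combination of a charge per stop and a charge per inserted tool.

Two limitations remain. First, the constant $c$ given by the proof is very small, so the result describes growth in $k$ and gives no numerical bound for the magazine sizes 12 to 80 considered in [8]. Second, a factor $\log k$ separates the two bounds. It enters through the $p=\Theta(\log k)$ modules that encode one label in Lemma 2. Whether the best ratio is $\Theta(k)$ is left open.
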